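# Exact Open-Loop Min-Max Predictive Tracking Is NP-Hard for One Fixed Stable Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the disturbance response of a linear plant has a fixed finite length, the worst-case cost in min-max predictive control is a band binary quadratic program and is computable in polynomial time. This note proves that exponential stability cannot replace finite response. For each rational $\lambda$ with $0<|\lambda|<1$, an explicit fourth-order plant with poles $\lambda,\lambda,0,0$, three box-bounded disturbances and a fixed quadratic cost is given. With only the horizon and the reference trajectory as data, computing the open-loop min-max cost and computing the first control move are NP-hard. Evaluating a given input sequence is NP-hard too, even with zero reference if all states are actuated. The results concern exact or exponentially accurate solutions. The proof embeds an arbitrary binary quadratic program in two exponentially decaying channels, using the recursion of Golay complementary sequences.**

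***Index Terms*— Binary quadratic programming; Band matrices; Computational complexity; Model predictive control; Min-max techniques.**

## I. INTRODUCTION

Open-loop min-max model predictive control (MPC) selects the input sequence with the smallest worst-case cost [3], [4]. For a linear plant, a quadratic cost and disturbances in a box, the worst case is a binary quadratic program (BQP). This problem is NP-hard when the plant is part of the data, because a single step with suitable matrices produces any positive semidefinite form. That argument says nothing about the situation of a designer, who has one plant and lengthens the horizon.

For a given plant the BQP is highly structured. Alamo, Muñoz de la Peña and Camacho [1] solve it exactly, in time polynomial in the horizon, when its matrix has a fixed band size. This covers dead-beat predictions. For other stable plants the entries decay exponentially away from the diagonal, and the matrix is replaced by a band approximation [2]. It is natural to ask whether this approximation is avoidable. The entries decay, they do not depend on the instance, and the blocks that couple past and future have rank at most the order of the plant.

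The known results do not decide the question. A BQP is tractable for bounded treewidth [5], for a positive semidefinite matrix of fixed rank [6], and for nonnegative off-diagonal entries [7]. None of these covers stable plants in general. The hardness results for Ising models [8], multiuser detection [9] and box-constrained programs of treewidth two [10] encode the instance in the matrix. The undecidability of MPC stability in fixed dimension [11] encodes it in the constraints. The closest precedent is the hardness of sequence detection for a fixed channel by Ordentlich and Roth [12], which uses a two-dimensional index set. To our knowledge, no hardness result was available for a fixed stable plant with a one-dimensional time axis.

In this note it is shown that, unless P = NP, the approximation cannot be avoided. Two equal nonzero poles, however small, make the problem NP-hard. Three consequences follow: an unconditional lower bound for the candidate elimination scheme of [1], hardness of finite-control-set MPC for a fixed second-order plant, and hardness of BQP for one fixed exponentially decaying Toeplitz sequence.

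Three ingredients are borrowed. Strongly coupled variables represent one logical variable, as in minor embedding [13]. Couplings are eliminated from the strongest to the weakest, as in the decimation of Dasgupta and Ma [14]. Orthogonal channels are generated by Golay's recursion [15]. The new part is a construction that doubles the number of mutually interacting variables while multiplying the horizon by a constant and keeping only two channels.

Section II fixes notation and Section III states the main theorem. The construction is given in Section IV and illustrated in Section V. Section VI derives the complexity results, and Section VII concludes. The proof for the first control move is in the appendix.

## II. PRELIMINARY NOTATION

Let $B_n=\{-1,1\}^n$ and $\|v\|_K^2=v^TKv$. The *order* of a polynomial in $\varepsilon$ is its smallest exponent with a nonzero coefficient. The zero polynomial has infinite order.

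A *signature* is a pair $\sigma=(\sigma_1,\sigma_2)$ of integer polynomials in a shift variable $y$, and $\sigma_c(t)$ is the coefficient of $y^t$ in $\sigma_c$. Write $e_1=(1,0)$ and $e_2=(0,1)$. For a finite set $P$ of nonnegative integers, let $P\cdot\sigma=\sum_{t\in P}y^t\sigma$. The *interaction* of two signatures is the polynomial

$$\langle\sigma,\tau\rangle=\sum_{c=1}^2\sum_{s,t}\sigma_c(s)\tau_c(t)\,\varepsilon^{|s-t|}.$$

A pair of signatures $(E_1,E_2)$ is a *frame* if there is an integer $\gamma>0$ such that, for all $s,t\ge0$, the interaction $\langle y^sE_c,y^tE_{c'}\rangle$ is $\gamma\varepsilon^{|s-t|}$ for $c=c'$ and zero for $c\ne c'$.

## III. PROBLEM FORMULATION

Fix a rational $\lambda$ with $|\lambda|<1$ and consider the plant

$$\begin{aligned}
x_1(k+1)&=\lambda x_1(k)+u(k)+w_1(k),\\
x_2(k+1)&=\lambda x_2(k)+w_2(k),\\
x_3(k+1)&=w_1(k)+w_2(k)+2w_3(k),\\
x_4(k+1)&=2w_1(k)-w_2(k),
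\end{aligned}\tag{1}$$

with $x(0)=0$ and $|w_i(k)|\le1$. Let $A=\mathrm{diag}(\lambda,\lambda,0,0)$, and let $P_f$ solve the Lyapunov equation $P_f=I+A^TP_fA$. The cost of tracking a reference $r$ is

$$J(u,w)=\sum_{k=1}^{N-1}\|x(k)-r(k)\|^2+\|x(N)-r(N)\|_{P_f}^2+\sum_{k=0}^{N-1}u(k)^2 .$$

### A. Min-Max Model Predictive Control

The worst-case cost and the min-max cost are

$$\bar J(u)=\max_{\|w\|_\infty\le1}J(u,w),\qquad J^*=\min_{u\in\mathbb R^N}\bar J(u).$$

The minimizer $u^*$ is unique by strict convexity, and the controller applies $u^*(0)$. Since $J$ is convex in $w$, the maximum is attained in $B_{3N}$.

*Theorem 1:* Fix a rational $\lambda$ with $0<|\lambda|<1$. An instance consists of $N$ and a rational reference $r(1),\dots,r(N)$.

(a) Given also rational $u$ and $J_0$, deciding whether $\bar J(u)\ge J_0$ is NP-complete. This remains true with $r=0$ if (1) has four inputs, one added to each equation, with input cost $\|u(k)\|^2$.

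(b) Given also a rational $J_0$, deciding whether $J^*\ge J_0$ is NP-hard.

(c) Computing $u^*(0)$ is NP-hard under Turing reductions.

Computing $\bar J(u)$, $J^*$ or $u^*(0)$ to within $2^{-s}$, with $s$ given in unary, is also NP-hard. All these statements hold with the reference bounded by a constant that depends only on $\lambda$.

For $\lambda=0$ the problem splits into $N$ independent problems of constant size. For $\lambda\ne0$, dropping the couplings with time lag at least $L$ changes the cost by $O(N|\lambda|^L)$. The method of [1], [2] therefore evaluates $\bar J(u)$ to within $\delta$ in time polynomial in the data size and $1/\delta$. By Theorem 1, $1/\delta$ cannot be replaced by $\log(1/\delta)$ unless P = NP.

### B. The Associated Binary Quadratic Program

Let $K$ be the positive definite $N\times N$ matrix with entries $\lambda^{|s-t|}/(1-\lambda^2)$. For $N\ge2$ its inverse is tridiagonal, with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and off-diagonal entries $-\lambda$.

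Generate the reference from $f_1,f_2,h\in\mathbb Q^N$ by $r(0)=0$ and

$$r(k+1)=Ar(k)+[f_1(k),\,f_2(k),\,-h(k),\,0]^T.$$

The terminal term equals the cost of the free response of the error from time $N$ on. Hence

$$\begin{aligned}J={}&\|w_1+u-f_1\|_K^2+\|w_2-f_2\|_K^2+\|u\|^2\\&+\|w_1+w_2+2w_3+h\|^2+\|2w_1-w_2\|^2 .\end{aligned}\tag{2}$$

Thus $\bar J(u)$ is, up to a known constant, the maximum over $B_{3N}$ of

$$F(w)=w^TMw+q^Tw,\tag{3}$$

where $M$ depends only on $\lambda$ and $N$.

For $\alpha,\beta\in\{-1,1\}$ and $0\le\eta\le2$, checking the four cases gives

$$\max_{|\omega|\le1}(\alpha+\beta+2\omega+\eta)^2+(2\alpha-\beta)^2=15+2\eta+\eta^2+4\eta(\alpha+\beta)+2(1-\eta)\alpha\beta.\tag{4}$$

After $w_3$ is eliminated, $w_1$ and $w_2$ therefore form the two legs of a ladder. The couplings along each leg are fixed and decay exponentially. The coupling across each rung can be selected through $h$.

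## IV. EMBEDDING A GENERAL BQP IN A LADDER

### A. Contracting a Ladder

*Definition 1:* A *layout* is a finite set of variables $a$ with signatures $\sigma_a$, in which each unordered pair is declared *free* or *fixed*. It is *complete* if all pairs are free.

A *ladder of length $T$* is a layout with signatures $\pm y^te_c$, $0\le t\le T$, in which no two variables have the same time $t$ and leg $c$. Its free pairs are the pairs with equal $t$.

Given a number $\varepsilon\in(0,1)$, a *weighting* $W$ assigns a number to every pair, with $W_{ab}$ equal to the value of $\langle\sigma_a,\sigma_b\rangle$ on the fixed pairs. Write $F_W(z)=\sum_{\{a,b\}}W_{ab}z_az_b$ for $z_a\in\{-1,1\}$. Let $|W|$ be the sum of the absolute weights of the free pairs.

*Definition 2:* A *contraction of order $\ell$* is a possibly empty set $C$ of pairs such that:

- (C1) every fixed pair in $C$ has an interaction of order $\ell$, with a positive coefficient of $\varepsilon^\ell$;
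- (C2) every fixed pair outside $C$ has an interaction of order greater than $\ell$.

The contraction merges each connected component of the graph with edge set $C$ into one variable and adds the signatures. Two merged variables form a free pair if some pair of their members was free.

A layout is *$T$-realizable* if it is obtained from a ladder of length $T$ by successive contractions of orders $1,\dots,T$. The ladder variables merged into a final variable form its *class*.

Realizability is preserved when a variable is deleted or its signature is negated. Indeed, the same operation can be applied to its whole class, and every contracted pair lies within one class.

*Property 1:* Suppose that a complete layout is $T$-realizable from a ladder with $n$ variables. Let $0<\varepsilon\le1/(6n^2)$, and let $W'$ be a weighting of the complete layout with $|W'|\le\varepsilon^{T+1}$. Then the ladder has a weighting $W$, with $|W|\le2n^2\varepsilon$, such that:

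(i) $F_W-F_{W'}$ is constant on the vectors that are constant on each class;

(ii) every maximizer of $F_W$ is constant on each class.

For rational data, $W$ is computable in polynomial time from the contractions.

*Proof:* Each pair of ladder variables contributes at most one monomial, with coefficient $\pm1$. In any intermediate layout, the absolute coefficients of the interactions of all pairs therefore sum to at most $n^2$.

We undo the contractions one at a time. Let $C$ have order $\ell$, and let $W'$ now denote a weighting of the contracted layout with $|W'|\le2n^2\varepsilon^{\ell+1}$. Define the free weights before the contraction as follows.

- Each free pair in $C$ gets weight $\varepsilon^\ell$.
- For each free pair of merged variables, choose one free pair of members. Give it the weight that makes the total weight between the two components equal to the entry of $W'$.
- All other free pairs get weight zero.

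For fixed pairs of merged variables the totals agree by bilinearity. Hence (i) holds for this step.

By (C2), the fixed pairs outside $C$ have total absolute weight at most $n^2\varepsilon^{\ell+1}$. The free pairs outside $C$ then have total absolute weight at most $3n^2\varepsilon^{\ell+1}$. By (C1), every pair in $C$ has weight at least $\varepsilon^\ell-n^2\varepsilon^{\ell+1}>0$. If $z_a\ne z_b$ for some pair in $C$, then

$$F_W(1,\dots,1)-F_W(z)\ge2(\varepsilon^\ell-n^2\varepsilon^{\ell+1})-8n^2\varepsilon^{\ell+1}>0 .$$

So every maximizer is constant on the components, and by (i) it induces a maximizer of $F_{W'}$. Finally,

$$|W|\le n^2\varepsilon^\ell+3n^2\varepsilon^{\ell+1}\le2n^2\varepsilon^\ell,$$

which allows the induction to continue down to $\ell=1$. All weights are formed by additions and subtractions from the given ones and from powers of $\varepsilon$ of degree at most $T$. ■

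It remains to realize large complete layouts with short ladders.

### B. Assembling Modules

Fix a frame $(E_1,E_2)$ and $T\ge2$. A *module* is a complete $T$-realizable layout whose signatures have the form $\pm P\cdot E_c$, with $\emptyset\ne P\subseteq\{0,\dots,T\}$. We call $P$ the *trace* of the variable and $c$ its *color*.

Take modules numbered $0,\dots,k$, and shift module $i$ and its traces by $3Ti$. Variables of different colors have zero interaction. If $a$ and $b$ have the same color and lie in modules $i<j$, their interaction has order

$$d(a,b)=\min P_b-\max P_a ,$$

and its coefficients are positive when the signs agree. Call $d(a,b)$ the *distance* and $j-i$ the *span* of the pair. Since $|d(a,b)-3T(j-i)|\le T$, a smaller span implies a smaller distance.

Select some pairs within modules, called *ties*. Select also some pairs of equal color and sign in different modules, called *links*. Consider the following condition.

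(S) For every pair $a,b$ of equal color in different modules that is not a link, one can move from $a$ and from $b$ into a common module, using only ties and links of distance less than $d(a,b)$.

Either variable may stay where it is.

*Property 2:* Under (S), merging along all ties and links gives a $(3k+1)T$-realizable layout. Two of its variables form a free pair exactly when some module meets both.

*Proof:* The shifted ladders together form a ladder of length $(3k+1)T$. Times in different modules differ by at least $2T\ge T+2$. Hence the contractions of orders $1,\dots,T$ can be performed in all modules simultaneously. The ties then form a contraction of order $T+1$.

For $\ell>T+1$, suppose that the ties and the links of distance less than $\ell$ have been merged. Let $C$ consist of the pairs of current variables joined by a link of distance $\ell$.

Consider a fixed pair of current variables, so that no module meets both. Let $a$ and $b$ be members of equal color, one from each, with $d(a,b)\le\ell$. If they were not a link, (S) would give a module meeting both current variables. So they are a link. Its distance is exactly $\ell$, since shorter links have been merged.

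The interaction of the two current variables therefore has order at least $\ell$. Its coefficient of $\varepsilon^\ell$ is $\gamma$ times the number of such links. This proves (C1) and (C2). No link has distance above $(3k+1)T$. ■

A *group* is a set of $m$ variables in one module, of equal color and sign, whose traces have distinct minima and distinct maxima. To *join* a group to a later group of the same color and sign, link the variable with the $i$-th largest maximum to the variable with the $i$-th smallest minimum, for $i=1,\dots,m$. A *strand* is a sequence of groups in increasing modules, each joined to the next. Its links form $m$ disjoint paths.

*Property 3:* Every pair within one strand satisfies the requirement in (S).

*Proof:* Let $a$ precede $b$. If their groups are not consecutive in the strand, follow the links from $a$ to the module of $b$. Each has a smaller span than the pair.

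If the groups are consecutive and the pair is not a link, $a$ and $b$ have different ranks $i$ and $j$ in the definition of joining. For $i<j$, the link leaving $a$ ends at a trace with a smaller minimum than that of $b$. For $j<i$, the link entering $b$ starts at a trace with a larger maximum than that of $a$. In both cases this link has distance less than $d(a,b)$. ■

### C. The Recursion

*Definition 3:* A *pattern* of size $m$ and length $T$ consists of a frame and two lists $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ of nonempty subsets of $\{0,\dots,T\}$. Within each list the minima are distinct and the maxima are distinct.

Let $\mathcal M(c,c')$ be the complete layout with *first group* $\{P_i\cdot E_c\}$ and *second group* $\{Q_i\cdot E_{c'}\}$.

- The pattern is *mixed* if $\mathcal M(1,2)$ and $\mathcal M(2,1)$ are $T$-realizable.
- It is *universal* if all four layouts $\mathcal M(c,c')$ are $T$-realizable and $\max P_i<\min Q_j$ for all $i,j$.

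A single rung gives a mixed pattern of size 1 and length 2, with frame $(e_1,e_2)$ and $P_1=Q_1=\{0\}$. The next two algorithms turn a mixed pattern into a universal one, and a universal pattern into a mixed one of twice the size.

*Algorithm 1:* Change of frame. The input is a mixed pattern of size $m$ and length $T$, and two colors $c,c'$.

1) Assemble nine modules with four strands as follows. A dash denotes a deleted group.

| Module | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| First group | – | $X$ | $X$ | $X'$ | $X'$ | $Y$ | $Y$ | $Y'$ | $Y'$ |
| Second group | $X$ | – | $X'$ | – | $Y$ | – | $Y'$ | – | – |

2) Give $X$ and $Y$ color 1 and sign $+$. Give $X'$ and $Y'$ color 2 and signs $(-1)^{c-1}$ and $(-1)^{c'-1}$, respectively.

3) In each strand, number the paths by the index of their first variable. Tie the end of path $i$ of $X$ to the start of path $i$ of $X'$. Do the same for $Y$ and $Y'$.

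4) Merge along all ties and links.

*Property 4:* Algorithm 1 realizes the layouts $\mathcal M(c,c')$ of a universal pattern of size $m$ and length $25T$.

*Proof:* The two groups of a module always have different colors, so the mixed pattern provides all nine modules.

Every link has span 1, and every variable reaches module 4 through ties and links. Two variables of equal color in different strands have span at least 2. Together with Property 3, this proves (S). The resulting layout is complete, because each of its variables meets module 4.

Let $R_i\subseteq\{0,\dots,7T\}$ be the union of the traces on path $i$ of $X$. The strands $X'$, $Y$ and $Y'$ have the same traces, shifted by $6T$, $12T$ and $18T$. The merged signatures are therefore $R_i\cdot E'_c$ and $(R_i+12T)\cdot E'_{c'}$, where

$$E_1'=E_1+y^{6T}E_2,\qquad E_2'=E_1-y^{6T}E_2 .$$

This is Golay's recursion. It produces a frame, because for $\alpha,\beta\in\{-1,1\}$,

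$$\big\langle y^s(E_1+\alpha y^{6T}E_2),\;y^t(E_1+\beta y^{6T}E_2)\big\rangle=\gamma(1+\alpha\beta)\,\varepsilon^{|s-t|}.$$

The sets $R_i$ do not depend on $c$ or $c'$. Their minima come from one group and their maxima from one group, so the minima are distinct and the maxima are distinct. Finally, $\max R_i\le7T<12T\le\min(R_j+12T)$. ■

*Algorithm 2:* Doubling. The input is a universal pattern of size $m$ and length $T$, and two colors $c\ne c'$.

1) Assemble seven modules with four strands as follows.

| Module | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| First group | $X$ | $X$ | $Y$ | $U$ | $Y$ | $Y$ | $X$ |
| Second group | $U$ | $Y$ | $U$ | $V$ | $V$ | $X$ | $V$ |

2) Give $X$ and $Y$ color $c$, and $U$ and $V$ color $c'$. All signs are $+$, and there are no ties.

3) Merge along all links.

*Property 5:* Algorithm 2 realizes the layouts $\mathcal M(1,2)$ and $\mathcal M(2,1)$ of a mixed pattern of size $2m$ and length $19T$.

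*Proof:* By Property 3, it suffices to check (S) for two variables in different strands of equal color. Let $a$ lie in module $i$ and $b$ in module $j>i$. Write $X_i$ for the group of strand $X$ in module $i$, and similarly for the other strands.

The two strands share a module between $i$ and $j$ inclusive. For $U,V$ it is module 3, and for $X,Y$ it is module 1 or 5. Move both variables along their strands to such a module. For $(X_1,Y_5)$ and $(Y_1,X_5)$, move the variable of $Y$, which uses three links. Every link used has span less than $j-i$, except in the following six cases.

- If $(a,b)$ is of type $(X_0,Y_1)$, $(U_2,V_3)$ or $(Y_4,X_5)$, the link leaving $a$ ends in the first group of module $j$, while $b$ is in the second.
- If $(a,b)$ is of type $(X_1,Y_2)$, $(U_3,V_4)$ or $(Y_5,X_6)$, the link entering $b$ starts in the second group of module $i$, while $a$ is in the first.

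In a universal pattern the first group entirely precedes the second. In all six cases the link therefore has distance less than $d(a,b)$. This proves (S).

Every two strands share a module, so the resulting layout is complete. The frame is unchanged. The new first list consists of the unions of the traces along the paths of $X$ and $Y$. The new second list is obtained in the same way from $U$ and $V$. These lists do not depend on the colors.

Within each list, the two strands start in different modules and end in different modules. The minima are therefore distinct, and so are the maxima. ■

*Theorem 2:* For every $p\ge2$, there is a complete $T$-realizable layout with $p$ variables and $T\le2p^9$, in which every class meets both legs. The ladder and its contractions can be constructed in time polynomial in $p$.

*Proof:* Start with the single rung and apply Algorithms 1 and 2 alternately, $j$ times each. This gives a mixed pattern of size $2^j$ and length $2\cdot475^j$.

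Take the least $j\ge1$ with $2^{j+1}\ge p$, and delete the surplus variables of $\mathcal M(1,2)$. Then $2^j\le p$, and $475<2^9$ gives the length bound. The recursion uses $63^j$ elementary modules, so it takes polynomial time.

After the first application of Algorithm 1, every class contains both variables of a rung. Later classes are unions of such classes. ■

## V. EXAMPLE

Apply Algorithm 1 to the single rung, with $m=1$ and $T=2$. The ladder has twelve variables, at the following times.

| | Leg 1 | Leg 2 |
|---|---|---|
| Class of $z_1$ | 0, 6, 12 | 12, 18, 24 |
| Class of $z_2$ | 24, 30, 36 | 36, 42, 48 |

The rungs at times 12 and 36 are the ties and receive weight $\varepsilon^3$. The fixed couplings $\varepsilon^6$ then lock together the remaining variables of each class.

Along leg 1, the two classes interact through

$$G=\varepsilon^{12}(1+\varepsilon^6+\varepsilon^{12})^2 .$$

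Along leg 2 they interact through $G$ if $c=c'$, and through $-G$ otherwise. The total is $2G$ or $0$. Although each class occupies both legs, it behaves as if it occupied just one leg of a new ladder.

The rung at time 24 joins the two classes. Giving it weight $W'_{12}-2G$ or $W'_{12}$, respectively, produces any prescribed small coupling $W'_{12}z_1z_2$.

Algorithm 2 now combines seven such modules into four variables with six independently adjustable couplings. The next round gives eight variables, still on two legs.

## VI. COMPUTATIONAL COMPLEXITY

### A. Reduction to the Plant

For $v=(w_1,w_2)\in B_{2N}$, let $\Phi(u,v)$ be the maximum of $J$ over $w_3$. Then $\bar J(u)=\max_v\Phi(u,v)$. Let $\pi v$ denote the first $N$ components of $v$.

*Property 6:* Let a complete $T$-realizable layout with $p$ variables be given, with its ladder and contractions. Let $W'$ be rational weights with $|W'_{ij}|\le2$. In polynomial time one can compute:

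- a horizon $N=O(T\log T)$, a reference bounded in terms of $\lambda$, and an input $u^\circ$;
- rational numbers $\kappa_0$ and $\kappa_1>0$;
- vectors $v^\circ,\chi_1,\dots,\chi_p\in\{-1,0,1\}^{2N}$ whose supports partition the components, with $\chi_i$ supported on a copy of class $i$.

With $v(z)=v^\circ+\sum_iz_i\chi_i$ for $z\in B_p$, they satisfy:

(i) $\Phi(u^\circ,v(z))=\kappa_0+\kappa_1F_{W'}(z)$, and every maximizer of $\Phi(u^\circ,\cdot)$ has the form $v(z)$;

(ii) for all $d\in\mathbb R^N$ and $v\in B_{2N}$,

$$\Phi(u^\circ+d,v)=\Phi(u^\circ,v)+\|d\|_{I+K}^2+2d^TK\pi(v-v^\circ).\tag{5}$$

*Proof:* The ladder has $n\le2(T+1)$ variables. Let $g$ be the least positive even integer with $\lambda^g\le(1-\lambda^2)/(6n^2)$. Put $\varepsilon=\lambda^g$ and $N=gT+1$. Apply Property 1 to $\varepsilon^{T+1}W'/p^2$. This gives a ladder weighting $W$ with $|W|\le1-\lambda^2$.

Let $\mu=2/(1-\lambda^2)$. By (2) and (4), when all $h(k)\in[0,2]$ the quadratic part of $\Phi$ in $v$ is, up to a constant,

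$$\mu\Big[\sum_{c=1}^2\sum_{s<t}\lambda^{t-s}w_c(s)w_c(t)+\sum_k(1-\lambda^2)(1-h(k))\,w_1(k)w_2(k)\Big].\tag{6}$$

The linear coefficients are $2K(u-f_1)+4h$ for $w_1$ and $-2Kf_2+4h$ for $w_2$. They can be prescribed arbitrarily through $u-f_1$ and $f_2$.

Represent the ladder variable $z_a$ with signature $\pm y^te_c$ by $w_c(gt)=\pm z_a$. The couplings along the legs in (6) are then the fixed weights of $W$. Choose $h(gt)\in[0,2]$ to reproduce each rung weight, and put $h(k)=1$ elsewhere.

The absolute couplings at any component inside the bracket of (6) sum to less than $\Lambda=2/(1-|\lambda|)$. Give each unused component the linear coefficient $\mu\Lambda$. It then equals $+1$ in every maximizer. Give each used component the linear coefficient that cancels its couplings to the unused components at the value $+1$. With the unused components at $+1$, the function $\Phi$ equals $\mu F_W$ plus a constant.

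Let $v^\circ$ be the indicator of the unused components, and let $\chi_i$ be the signed indicator of class $i$. Property 1 gives (i), with $\kappa_1=\mu\varepsilon^{T+1}/p^2$. The constant $\kappa_0$ is found by one evaluation, once $u^\circ$ is chosen.

So far only $f_2$, $h$ and the difference $\delta=u^\circ-f_1$ have been fixed. Put

$$u^\circ=-K(\pi v^\circ+\delta),\qquad f_1=u^\circ-\delta .$$

Expanding (2) about $u^\circ$ gives (5). The absolute row sums of $K$ and $K^{-1}$ are bounded in terms of $\lambda$, and so are the prescribed linear coefficients. Hence $f_1$, $f_2$ and the reference are bounded as well. ■

*Proof of Theorem 1(a) and (b):* The maximum cut problem for unweighted graphs is NP-complete [16]. Given a graph with $p$ vertices, put $W'_{ij}=-1$ on its edges and zero elsewhere. Then $F_{W'}(z)$ is twice the size of the cut defined by $z$, minus the number of edges. Theorem 2 and Property 6 give

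$$\bar J(u^\circ)=\kappa_0+\kappa_1\max_zF_{W'}(z).$$

This proves the hardness in (a). A vertex $w$ certifies membership in NP.

With four inputs and $r=0$, apply $[\delta(k),-f_2(k),h(k),0]^T$ at time $k$. The state then equals the tracking error of the preceding instance, and the cost changes by a known constant.

For (b), let $z$ maximize $F_{W'}$. Then $-z$ does too. Averaging (5) over $v(z)$ and $v(-z)$ gives

$$\bar J(u^\circ+d)\ge\bar J(u^\circ)+\|d\|_{I+K}^2 .$$

Therefore $u^*=u^\circ$ and $J^*=\bar J(u^\circ)$.

Since $\kappa_1$ has polynomial size, polynomially many correct bits of either cost determine the maximum cut. ■

### B. Size of the Candidate Sets

Consider (3), and fix the entries of $q$ belonging to times $0,\dots,k$. Call a set of binary disturbance histories on these times *sufficient* if, whatever the remaining entries of $q$, some maximizer begins with one of them. For band size $L$, the elimination rule of [1] gives a sufficient set with at most $2^{L-1}$ elements. The following bound needs no complexity assumption.

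*Corollary 1:* Fix a rational $\lambda$ with $0<|\lambda|<1$. For infinitely many $N$, there are a time $k$ and initial entries of $q$ for which every sufficient set has at least $2^{N^{1/9}}$ elements.

*Proof:* The recursion gives a universal pattern of size $m=2^j$ and length $T=50\cdot475^j$. Apply Property 6 to its layout $\mathcal M(1,1)$ with $W'=0$. All vectors $v(z)$ are then maximizers.

Let $k=gT/25$, the end of module 0 in the last application of Algorithm 1. Each of the first $m$ classes has a component up to time $k$ and a component after it. Adding linear terms at the later components forces any prescribed value of $(z_1,\dots,z_m)$ in all maximizers.

Different values give different histories, so $2^m$ histories are needed. Finally, $N=O(m^{8.9}\log m)$, which is at most $m^9$ for large $m$. ■

### C. Related Problems

By (2), the matrix $M$ consists of a copy of $K$ for each of $w_1$ and $w_2$, plus the block

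$$S=\begin{bmatrix}5&-1&2\\-1&2&2\\2&2&4\end{bmatrix}$$

at each time. Theorem 1(a) shows that maximizing (3) is NP-hard when only $N$ and $q$ are data.

*Corollary 2:* Fix a rational $\lambda\in(0,1)$, and let $R=12I-S\succ0$. Consider the second-order plant

$$\xi(k+1)=\lambda\xi(k)+[w_1(k),w_2(k)]^T,\qquad\xi(0)=0,$$

with controls $w(k)\in B_3$. Given $N$ and a rational input reference $\bar w$, it is NP-hard to minimize

$$\sum_{k=0}^{N-1}\Big(\frac{\lambda}{(1-\lambda)^2}\|\xi(k+1)-\xi(k)\|^2+\|w(k)-\bar w(k)\|_R^2\Big)+\frac{\lambda}{1-\lambda^2}\|\xi(N)\|^2 .$$

*Proof:* For $c=1,2$,

$$w_c(k)^2=\lambda\big(\xi_c(k+1)-\xi_c(k)\big)^2+(1-\lambda)\xi_c(k+1)^2-\lambda(1-\lambda)\xi_c(k)^2 .$$

Extend $w$ by zeros and sum over all $k\ge0$. The terms of the objective that involve $\xi_c$ are seen to add up to $\|w_c\|^2/(1-\lambda)^2-\|w_c\|_K^2$. On binary vectors the objective is thus a constant minus $w^TMw+2\sum_k\bar w(k)^TRw(k)$. Any rational $q$ is obtained by a choice of $\bar w$. ■

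*Corollary 3:* For every rational $\lambda$ with $0<|\lambda|<1$, there is a rational sequence $t(d)$, with $t(d+21)=\lambda t(d)$ for $d\ge21$, for which the following problem is NP-hard. Given $n$ and $q\in\mathbb Q^n$, maximize $\sum_{i,j}t(|i-j|)z_iz_j+q^Tz$ over $B_n$.

*Proof:* Let $(\rho_1,\dots,\rho_5)=(0,1,4,14,16)$. The twenty differences $\rho_i-\rho_j$, $i\ne j$, are distinct and nonzero modulo 21. Place a variable of type $i$ and time $k$ at index $21k+\rho_i$. The matrix entry between two different types can then be prescribed as any function of their time lag, subject to symmetry.

Types 1 and 2 are copies of $w_1$, types 3 and 4 are copies of $w_2$, and type 5 is $w_3$. Prescribe the entries as follows.

- Between types 1 and 2, and between types 3 and 4, use $K_{kk'}/2$ at unequal times $k,k'$. At equal times use a constant larger than the sum of all other absolute entries in the row.
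- Between types 1, 3 and 5 at equal times, use the off-diagonal entries of $S$.
- Set all remaining values of $t$ to zero.

This sequence satisfies the stated recurrence. Put the linear terms of (3) on types 1, 3 and 5. Pin the unused indices and cancel their effect as in Property 6.

If two copies disagree, flipping the one of type 2 or 4 increases the objective. When all copies agree, the objective is (3) plus a constant. ■

## VII. CONCLUSIONS

Exact open-loop min-max tracking is NP-hard in the horizon for an explicit stable plant of order four, whose two nonzero poles may be arbitrarily small. Unless P = NP, the polynomial exact solvability of band problems therefore does not extend to all exponentially stable plants. The hardness concerns high accuracy, and it is consistent with the band approximations of [1], [2].

The theorem does not say that every stable plant is hard. With a scalar state, sign changes make all off-diagonal entries of the BQP nonnegative, and a minimum cut computes the worst case [7]. The cancellation in Algorithm 1 uses two channels with exactly the same decay. Two cases remain open here: a single nonzero pole combined with an arbitrary finite response, and several nonzero poles with distinct moduli.

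## APPENDIX

The proof of Theorem 1(c) uses the following fact about the matrix $H=(I+K)^{-1}K=(I+K^{-1})^{-1}$.

*Property 7:* If $\zeta\in\{-1,0,1\}^N$ is nonzero, the first component of $H\zeta$ is nonzero.

*Proof:* Let $(c_0,\dots,c_{N-1})$ be the first row of $H$. Positive definiteness gives $c_0>0$. The tridiagonal form of $K^{-1}$ gives $2c_{N-1}=\lambda c_{N-2}$ and

$$(2+\lambda^2)c_k=\lambda(c_{k-1}+c_{k+1}),\qquad0<k<N-1 .$$

Thus $c_k=\varrho_kc_{k-1}$, where $\varrho_{N-1}=\lambda/2$ and $\varrho_k=\lambda/(2+\lambda^2-\lambda\varrho_{k+1})$. Backward induction gives $0<\varrho_k/\lambda\le1/2$. Hence $0<|c_k|<|c_{k-1}|/2$, and the first nonzero term of $\sum_kc_k\zeta(k)$ exceeds the sum of the others in absolute value. ■

*Proof of Theorem 1(c):* Take the maximum cut weights used in Section VI, and add $2^{-j}$ to $W'_{1j}$ for $j=2,\dots,p$. The added term has absolute value less than $1/2$ and determines $z$ up to sign. Hence $F_{W'}$ has exactly two maximizers $\pm z^*$, and they define a maximum cut. It suffices to find $z_1^*z_j^*$ for each $j$.

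Apply Theorem 2 and Property 6, and put $\chi=\sum_iz_i^*\chi_i$. The maximizers of $\Phi(u^\circ,\cdot)$ are $v^\circ\pm\chi$, with a common value $\Phi^*$. Every other vertex has value at most $\Phi^*-\Delta$, where $1/\Delta$ is a common denominator of the coefficients of $\Phi(u^\circ,\cdot)$. Choose a rational $\eta\in(0,1)$ of polynomial size with

$$4\|K\|\sqrt{2\eta N}+2\eta<\Delta .\tag{7}$$

This is possible because $\|K\|\le(1-|\lambda|)^{-2}$.

Since every class meets both legs, we can choose components $\alpha$ and $\beta$ of $w_2$ in the supports of $\chi_1$ and $\chi_j$. Change $f_2$ so that $\eta(v(\alpha)+v(\beta))$ is added to $\Phi$, together with a constant that we omit. The reference remains bounded. Put

$$\tau=\chi(\alpha)+\chi(\beta)\in\{0,\pm2\},\qquad\zeta=\pi\chi\ne0 .$$

The signs $\chi_1(\alpha)$ and $\chi_j(\beta)$ are known. Knowing whether $\tau=0$ therefore determines $z_1^*z_j^*$.

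By (5), the larger of the perturbed costs of the two vertices $v^\circ\pm\chi$ at $u^\circ+d$ is $\Phi^*+\psi(d)$, where

$$\psi(d)=\|d\|_{I+K}^2+|2d^TK\zeta+\eta\tau| .$$

The subgradient condition shows that the minimizer of $\psi$ is $d^*=-\theta H\zeta$ for some $\theta\in[-1,1]$. With $\nu=\zeta^TKH\zeta>0$, the value of $\psi$ on this line is $\theta^2\nu+|\eta\tau-2\theta\nu|$. It follows that

$$\theta=\frac\tau2\min\{1,\eta/\nu\}.$$

Moreover, $\|d^*\|^2\le\psi(d^*)\le\psi(0)\le2\eta$. By (5) and (7), every other vertex has perturbed cost less than $\Phi^*+\|d^*\|_{I+K}^2$ at $u^\circ+d^*$. The true worst-case cost is at least $\Phi^*+\psi(d)$ for every $d$, and equality holds at $d^*$. Therefore

$$u^*=u^\circ-\theta H\zeta .$$

By Property 7, $u^*(0)=u^\circ(0)$ if and only if $\tau=0$. So $p-1$ computations of the first move determine a maximum cut.

When $u^*(0)-u^\circ(0)$ is nonzero, it is a rational number whose size is bounded by a polynomial in $p$, uniformly in $z^*$. Polynomially many correct bits of $u^*(0)$ therefore suffice. ■
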